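# The Optimal Sample Size for Likelihood Estimation from Particle Importance Weights in Mixing State-Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent paths simulated at one parameter value of a state-space model are often reused at another value by averaging importance weights. For a series of length $T$ and a fixed change of parameter, this average typically needs exponentially many paths. This paper shows that the exponential cost comes from the averaging and can be avoided with the same weights.

Suppose that the transition density has cross ratio at most $e^\Delta$, and that each time step adds to the log-weight a term of oscillation at most $\lambda$. A damped sum of sample cumulants of the log-weights then recovers the log-likelihood ratio from $\exp(O(\log^2T))$ independent smoothing draws. As many bootstrap particles suffice when the model densities are bounded above and below. In the worst case, no function of the weights of independent draws does better. If the parameter enters only the observation density, the minimax sample size $N^\star$ satisfies

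$$\log N^\star\sim\frac{\log^2T}{\log\coth\dfrac{\pi\lambda}{8\arcsin e^{-\Delta/2}}}.$$

Under the same two conditions, and for independent draws, we also find the minimax sample size for shrinking parameter changes and the optimal trade-off between sample size and the number of simulation runs.

## 1 INTRODUCTION

A state-space model explains observations $y_1,\dots,y_T$ by a latent Markov chain:

$$x_t\mid x_{1:t-1}\sim f_\theta(\cdot\mid x_{t-1}),\qquad y_t\mid x_{1:t},y_{1:t-1}\sim g_\theta(\cdot\mid x_t).\tag{1}$$

The log-likelihood $l(\theta)=\log p_\theta(y_{1:T})$ involves a $T$-fold integral, which sequential Monte Carlo (SMC) approximates at one parameter value per run. Since simulation is costly, one would like paths generated at $\theta_0$ to serve for other values as well. The usual device is the identity

$$e^{l(\theta)-l(\theta_0)}=\int a_{\theta_0}(\theta,x_{1:T})\,p_{\theta_0}(x_{1:T}\mid y_{1:T})\,dx_{1:T},\qquad a_{\theta_0}(\theta,x_{1:T})=\frac{p_\theta(x_{1:T},y_{1:T})}{p_{\theta_0}(x_{1:T},y_{1:T})}.\tag{2}$$

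Replacing the integral by a sample average gives Monte Carlo maximum likelihood (Geyer and Thompson, 1992) and its particle versions (Le Gland, 2007; Svensson et al., 2018). Gao, Li and Chen (2025) base an offline and a semi-online optimiser on (2). They point out that in many models the weights depend on a path only through $d$ summary statistics, so a $d\times N$ matrix is all that must be kept from $N$ particles. They argue that the weights remain usable within distance $O(T^{-1/2})$ of $\theta_0$, and they renew the particles when the effective sample size drops.

There is a well-known reason for this short range. When the log-weights concentrate, their exponential average needs about $e^{\mathrm{KL}}$ samples, where KL is the Kullback–Leibler divergence of the target from the proposal (Chatterjee and Diaconis, 2018; see also Agapiou et al., 2017). Here KL is typically of order $T\|\theta-\theta_0\|^2$. That result, however, is about one estimator. It leaves open whether the stored weights lack information about distant parameters, or whether averaging fails to extract it.

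This paper answers the question for mixing models whose log-weight increments have bounded oscillation. There are three main contributions.

First, we propose an estimator that uses the same weights and needs $\exp(O(\log^2T))$ paths at any fixed distance. Under two-sided bounds on the densities it applies to the ordinary bootstrap filter. If the log-densities are also Lipschitz in $\theta$, one run recovers the likelihood surface over a compact parameter set.

Second, we prove matching worst-case lower bounds for all functions of the weights of independent draws. When $\theta$ enters only $g_\theta$, we obtain the exact constant in front of $\log^2T$. It is determined by the Lee–Yang edge of the one-dimensional Ising model. For shrinking steps, the optimal sample size is a power of $T\lambda^2$, whereas averaging needs an exponential of it.

Third, we show that, in the worst case, $R$ runs of $N$ independent draws recover the likelihood along the geometric path between two models exactly when $R\log N$ is at least of order $\log^2T$. This holds once $N$ exceeds a fixed power of $T$, and it allows the renewals to be placed adaptively.

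**Notations.** The observations are fixed throughout. Densities on the state space are taken with respect to a measure $\mu$, and $f_\theta(x_1\mid x_0)$ means the initial density. We write $\pi$ for the smoothing law $p_{\theta_0}(x_{1:T}\mid y_{1:T})$ and $\pi(\psi)$ for the mean of $\psi$ under it. Put

$$S=\log a_{\theta_0}(\theta,x_{1:T}),\qquad M(\beta)=\pi(e^{\beta S}),\qquad F(\beta)=\log M(\beta).$$

Thus $F(1)=l(\theta)-l(\theta_0)$, and $\kappa_k=F^{(k)}(0)$ is the $k$th cumulant of $S$. The letters $c$ and $C$ denote positive constants that may change between lines and depend only on the fixed quantities of a statement. We write $u\asymp v$ for $cv\le u\le Cv$.

### 1.1 Likelihood Estimation by Reweighting and by Cumulants

Existing remedies for degenerate path weights use more than the total weights. Hürzeler and Künsch (2001) reweight the filter one step at a time, at a cost quadratic in $N$. Tan et al. (2024) discount old weight increments and accept a bias. Path sampling and annealing simulate at intermediate models (Gelman and Meng, 1998; Štefankovič et al., 2009).

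Truncating the series $F(1)=\sum_k\kappa_k/k!$ is an old idea in free-energy computation (Zwanzig, 1954; Hummer, 2001). Its second-order form is used in Monte Carlo maximum likelihood (Hummel et al., 2012). A fixed truncation generally has a bias proportional to $T$, and the full series can diverge.

Our way of summing the series comes from the interpolation method of Barvinok (2016). That method approximates a partition function without complex zeros from logarithmically many exactly computed derivatives. The sector argument by which we exclude zeros is in the tradition of Birkhoff (1957), Rugh (2010) and Barvinok (2016).

The lower bounds use moment matching, as is common in functional estimation (Wu and Yang, 2016). For sums of independent indicators, Krawtchouk expansions were used by Roos (2000), and Chebyshev nodes by Diakonikolas et al. (2016). To our knowledge, the minimax sample sizes found below and the construction that attains the Lee–Yang edge are new.

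## 2 NEW ALGORITHM

The average in (2) evaluates the empirical version of $M$ at $\beta=1$, where the true value is governed by paths too rare to be sampled. On a disc of radius about $T^{-1/2}$ around $\beta=0$, the same empirical function is accurate. Algorithm 1 reads off derivatives there and continues them analytically to $\beta=1$.

> **Algorithm 1: Damped cumulant estimator**
>
> The inputs are paths $x^{(i)}_{1:T}$ with normalised weights $w^{(i)}$ targeting $\pi$, a parameter $\theta$, an order $K\ge1$ and a number $r\in(0,1)$.
>
> **Weighting:** Set $S^{(i)}=\log a_{\theta_0}(\theta,x^{(i)}_{1:T})$ for $i=1,\dots,N$.
>
> **Cumulants:** Compute $\hat\kappa_1,\dots,\hat\kappa_K$ from the expansion $\log\sum_iw^{(i)}e^{\beta S^{(i)}}=\sum_{k\ge1}\hat\kappa_k\beta^k/k!$ at $\beta=0$.
>
> **Damping:** Let $\varphi(\zeta)=\operatorname{artanh}(\zeta)/\operatorname{artanh}(r)$. Let $b_k$ be the value at $\zeta=r$ of the degree-$K$ Taylor polynomial of $\varphi^k$ at zero.
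>
> **Output:** $\widehat L=\hat\kappa_1+\sum_{k=2}^Kb_k\hat\kappa_k/k!$.

Since $\varphi$ has nonnegative coefficients and $\varphi(r)=1$, we have $0<b_k\le1$. Given the log-weights, the algorithm takes $O(NK+K^3)$ arithmetic operations and no further simulation.

The map $\varphi$ sends the unit disc onto a horizontal strip. If $M$ has no zeros in that strip, the series of $F\circ\varphi$ converges geometrically at $r$, even when the cumulant series diverges. An order $K\asymp\log T$ then removes the bias. Estimating $K$ cumulants takes about $T^K$ samples, which explains the rate $\exp(O(\log^2T))$.

## 3 ASYMPTOTIC PROPERTIES

An *instance* consists of two models of the form (1), indexed by $\theta_0$ and $\theta$, and a record with $0<p_{\theta_0}(y_{1:T})<\infty$. The densities may depend on $t$.

**Assumption A (mixing).** For $t\ge2$ the transition density at $\theta_0$ is positive and, for all states $x,z,x',z'$,

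$$f_{\theta_0}(x'\mid x)f_{\theta_0}(z'\mid z)\le e^\Delta f_{\theta_0}(z'\mid x)f_{\theta_0}(x'\mid z).$$

**Assumption B (size of the change).** There are functions $s_t$ with $\sup s_t-\inf s_t\le\lambda$ such that

$$f_\theta(x'\mid x)g_\theta(y_t\mid x')=e^{s_t(x,x')}f_{\theta_0}(x'\mid x)g_{\theta_0}(y_t\mid x').$$

Then $S=\sum_ts_t(x_{t-1},x_t)$. Let $\mathcal G_T(\Delta,\lambda)$ be the class of instances satisfying A and B. Let $\mathcal O_T(\Delta,\lambda)$ be the subclass in which only the observation density changes, so that $s_t$ depends on $x_t$ alone.

We consider two sampling schemes.

* *Independent draws.* The paths are independent with law $\pi$, and $w^{(i)}=1/N$. Put $N_{\rm e}=N$.
* *Bootstrap particles.* The paths and weights come from the bootstrap filter at $\theta_0$, with multinomial resampling at every step. Put $N_{\rm e}=N/T$. For this scheme we also require Assumption C, and constants may depend on its $\epsilon$.

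**Assumption C.** The measure $\mu$ is a probability measure, and $f_{\theta_0}$ and all $g_{\theta_0}(y_t\mid\cdot)$ take values in $[\epsilon,1/\epsilon]$ for some $\epsilon>0$.

**Theorem 1.** *Fix $\Delta\ge0$ and $\lambda_0>0$. There are $\alpha_0,C>0$ and $q\in(0,1)$ with the following property. Let $T,K\ge1$, $0<\lambda\le\lambda_0$, $\delta\in(0,1)$ and $N_{\rm e}\ge C/\delta$. For every instance in $\mathcal G_T(\Delta,\lambda)$ and either sampling scheme, Algorithm 1 with $r=\tanh(\pi\lambda/(4\alpha_0))$ satisfies*

$$\big|\widehat L-\{l(\theta)-l(\theta_0)\}\big|\le CT\min(q,C\lambda)^{K+1}+\frac{\{C(1+\lambda\sqrt T)\}^K}{\sqrt{\delta N_{\rm e}}}\tag{3}$$

*with probability at least $1-\delta$.*

There is no smallness condition on $\lambda_0$. Taking $K$ fixed and $N=T^K$ shows that polynomially many particles give the log-likelihood ratio per observation to any prescribed accuracy. Taking $K\asymp\log T$ gives the following.

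**Corollary 1.** *Let $\Theta\subset\mathbb R^p$ be compact and let Assumption C hold at $\theta_0\in\Theta$. Suppose that $\log f_\theta$ and $\log g_\theta(y_t\mid\cdot)$ are Lipschitz in $\theta$, uniformly in the states and in $t$. Fix $A>0$ and a $T^{-A-1}$-net of $\Theta$ with $O(T^{p(A+1)})$ points.*

*For large $T$, a single bootstrap run with $N\ge\exp(C\log^2T)$ estimates $l(\theta)-l(\theta_0)$ to within $T^{-A}$ at all net points, with probability at least $1-1/T$. On this event, the net point with the largest estimate has log-likelihood within $O(T^{-A})$ of $\max_\Theta l$.*

We next ask whether the weights could be used better. For a class $\mathcal C$ of instances, let $N^\star(\mathcal C)$ be the least $N$ for which some estimator has error at most $1$ with probability at least $3/4$ on every instance in $\mathcal C$. The estimator may be any randomised function of $N$ independent copies of $S$ under $\pi$. It knows the class but sees nothing else of the instance. Define

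$$\alpha_\Delta=2\arcsin e^{-\Delta/2},\qquad\gamma(\Delta,\lambda)=\log\coth\frac{\pi\lambda}{4\alpha_\Delta}.$$

**Theorem 2 (fixed change).** *For every $\Delta\ge0$ and $\lambda>0$,*

$$\lim_{T\to\infty}\frac{\log N^\star(\mathcal O_T(\Delta,\lambda))}{\log^2T}=\frac1{\gamma(\Delta,\lambda)}.$$

*Algorithm 1 attains this limit. Moreover, $\log N^\star(\mathcal G_T(\Delta,\lambda))\asymp\log^2T$ for large $T$.*

**Theorem 3 (shrinking change).** *Fix $\Delta\ge0$ and an integer $k\ge2$. Let $\lambda=\lambda_T$ satisfy $T\lambda^k\to\infty$ and $T\lambda^{k+1}\to0$. Then, for large $T$,*

$$N^\star(\mathcal O_T(\Delta,\lambda))\asymp N^\star(\mathcal G_T(\Delta,\lambda))\asymp(T\lambda^2)^k.$$

*Algorithm 1 attains this order with $K=k$.*

The hard instances in both theorems have $S=\lambda\sum_t\sigma_t$ for binary variables $\sigma_t$. Observing $S$ is therefore the same as observing the summary statistic $\sum_t\sigma_t$, and the lower bounds cover methods that keep only the summary statistics of the draws.

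Finally we allow renewals. For $\beta\in[0,1]$ let $\pi_\beta\propto e^{\beta S}\pi$. When $\theta$ is the natural parameter of an exponential family for $(x_{1:T},y_{1:T})$, this is the smoothing law at $\theta_0+\beta(\theta-\theta_0)$. In that case $F$ is the log-likelihood along the segment, up to a constant and the log-normaliser of the family.

An *$(R,N)$-procedure* chooses $\beta_1,\dots,\beta_R\in[0,1]$ in turn, possibly at random and using earlier results. After each choice it receives $N$ independent copies of $S$ under $\pi_{\beta_i}$. It *succeeds* on a class if, on every instance, its output $\widehat F$ satisfies $\sup_{[0,1]}|\widehat F-F|\le1$ with probability at least $3/4$.

**Theorem 4 (renewals).** *Fix $\Delta\ge0$ and $\lambda>0$. There are $c,C>0$ such that the following hold for large $T$.*

*(a) If $N\ge T^C$ and $R\log N\ge C\log^2T$, some $(R,N)$-procedure with prescribed $\beta_i$ succeeds on $\mathcal G_T(\Delta,\lambda)$.*

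*(b) If $N\ge T$ and $R\log N\le c\log^2T$, no $(R,N)$-procedure succeeds on $\mathcal O_T(0,\lambda)$. This remains true if every run also reports the exact value $F(\beta_i)$.*

So when $N$ is a sufficiently large fixed power of $T$, order $\log T$ runs are necessary and sufficient. Covering the same path in steps of length $T^{-1/2}$ takes order $\sqrt T$ runs. All proofs are in the supplementary materials.

## 4 EXAMPLES

### 4.1 Independent Binary States

Let the states be independent fair coins under $\pi$, and let $S$ be $\lambda$ times the number of heads. Under $\pi_1$, heads have probability $\frac12+\frac12\tanh(\lambda/2)$.

Call a path *large* if its fraction of heads exceeds $\frac12+\frac14\tanh(\lambda/2)$, and put $u=\exp\{-T\tanh^2(\lambda/2)/8\}$. By Hoeffding's inequality, large paths have $\pi$-probability at most $u$. The remaining paths have $\pi_1$-probability at most $u$, so their contribution to the average of the weights has mean at most $ue^{F(1)}$.

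The logarithm of the average is therefore within $1$ of $F(1)$ with probability at most $(N+e)u$. This instance belongs to every class above, which gives the comparison below.

| Size of the change | Averaging needs at least | $N^\star(\mathcal O_T(\Delta,\lambda))$ |
|---|---|---|
| $T^{-1/2}\ll\lambda\ll T^{-1/3}$ | $\exp(cT\lambda^2)$ | $\asymp(T\lambda^2)^2$ |
| $T^{-1/3}\ll\lambda\ll T^{-1/4}$ | $\exp(cT\lambda^2)$ | $\asymp(T\lambda^2)^3$ |
| $\lambda$ fixed | $\exp(cT)$ | $\exp\{(1+o(1))\log^2T/\gamma\}$ |

### 4.2 A Bounded Chain in Gaussian Noise

Let $x_t\in[0,1]$ have a transition density that varies by at most a factor of two, and let $y_t\sim\mathcal N(\theta+x_t,1)$. Every record gives an instance in $\mathcal O_T(\log4,\lambda)$ with $\lambda=|\theta-\theta_0|$. Here $\alpha_\Delta=\pi/3$, and Theorem 2 uses $r=\tanh(3\lambda/4)$. For $\lambda=0.1$ we have $\gamma\approx2.59$, so $\exp(0.39\log^2T)$ independent draws suffice for large $T$.

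## 5 CONCLUSIONS

Under Assumptions A and B, the weights of one set of paths carry far more information about the likelihood than their average reveals. A damped cumulant series extracts that information at the minimax rate. The relevant quantity is the distance from the real axis to the complex zeros of $M$. Apart from the bound on the range of $S$, this is the only property of the model that the upper bound for independent draws uses.

Two questions remain open. One is the exact constant in Theorem 2 when the transitions also depend on the parameter. The other is the optimal sample size for a typical record from one fixed stationary model.

**LIMITATIONS.** Assumptions A and B exclude the linear Gaussian and stochastic volatility models studied by Gao et al. (2025). The lower bounds are worst-case statements about independent draws and about estimators that see only total weights. They do not apply to methods that revisit the data or use individual weight increments. The sample size $\exp(O(\log^2T))$ is still superpolynomial, so a fresh filter run is asymptotically cheaper when it is available and only one distant parameter is of interest. The analysis assumes exact arithmetic, and no numerical experiments are reported.

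## References

Agapiou, S., Papaspiliopoulos, O., Sanz-Alonso, D. and Stuart, A. M. (2017). Importance sampling: intrinsic dimension and computational cost. *Statistical Science*, 32.

Barvinok, A. (2016). *Combinatorics and Complexity of Partition Functions*. Springer.

Birkhoff, G. (1957). Extensions of Jentzsch's theorem. *Transactions of the AMS*, 85.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Annals of Applied Probability*, 28.

Del Moral, P. (2004). *Feynman–Kac Formulae*. Springer.

Diakonikolas, I., Kane, D. M. and Stewart, A. (2016). Properly learning Poisson binomial distributions in almost polynomial time. *COLT*.

Gao, Y., Li, W. and Chen, R. (2025). Parameter estimation of state space models using particle importance sampling. *AISTATS*. arXiv:2502.00904.

Gelman, A. and Meng, X.-L. (1998). Simulating normalizing constants: from importance sampling to bridge sampling to path sampling. *Statistical Science*, 13.

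Geyer, C. J. and Thompson, E. A. (1992). Constrained Monte Carlo maximum likelihood for dependent data. *Journal of the Royal Statistical Society B*, 54.

Hummel, R. M., Hunter, D. R. and Handcock, M. S. (2012). Improving simulation-based algorithms for fitting ERGMs. *Journal of Computational and Graphical Statistics*, 21.

Hummer, G. (2001). Fast-growth thermodynamic integration: error and efficiency analysis. *Journal of Chemical Physics*, 114.

Hürzeler, M. and Künsch, H. R. (2001). Approximating and maximising the likelihood for a general state-space model. In *Sequential Monte Carlo Methods in Practice*. Springer.

Lee, T. D. and Yang, C. N. (1952). Statistical theory of equations of state and phase transitions II. *Physical Review*, 87.

Le Gland, F. (2007). Combined use of importance weights and resampling weights in sequential Monte Carlo methods. *ESAIM: Proceedings*, 19.

Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

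Roos, B. (2000). Binomial approximation to the Poisson binomial distribution: the Krawtchouk expansion. *Theory of Probability and Its Applications*, 45.

Rugh, H. H. (2010). Cones and gauges in complex spaces: spectral gaps and complex Perron–Frobenius theory. *Annals of Mathematics*, 171.

Štefankovič, D., Vempala, S. and Vigoda, E. (2009). Adaptive simulated annealing: a near-optimal connection between sampling and counting. *Journal of the ACM*, 56.

Svensson, A., Lindsten, F. and Schön, T. B. (2018). Learning nonlinear state-space models using smooth particle-filter-based likelihood approximations. arXiv:1711.10765.

Tan, K., Abkemeier, A. J., He, K., Hooker, G. and Ionides, E. L. (2024). Automatic differentiation for inference on partially observed Markov process models. arXiv:2407.03085.

Traub, J. F., Wasilkowski, G. W. and Woźniakowski, H. (1988). *Information-Based Complexity*. Academic Press.

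Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62.

---

# Supplementary Materials

## A PROOF OF THEOREM 1

Adding a constant to $s_t$ shifts $F(1)$ and $\widehat L$ equally. In all upper bounds we may therefore assume $|s_t|\le\lambda/2$.

We use Carathéodory's inequality: if $G(\zeta)=\sum_{k\ge1}G_k\zeta^k$ is analytic for $|\zeta|<\rho$ and $\operatorname{Re}G\le B$ there, then $|G_k|\le2B\rho^{-k}$.

**Lemma 1.** *(a) On $\mathcal O_T(\Delta,\lambda)$, $M$ has no zeros in the strip $\lambda|\operatorname{Im}\beta|<\alpha_\Delta$.*

*(b) There is $\alpha_0=\alpha_0(\Delta,\lambda_0)\in(0,1]$ such that, on $\mathcal G_T(\Delta,\lambda)$ with $\lambda\le\lambda_0$, $M$ has no zeros in the rectangle*

$$\lambda|\operatorname{Re}\beta|\le\lambda+1,\qquad\lambda|\operatorname{Im}\beta|\le\alpha_0.$$

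*Moreover, for $\beta_0\in[0,1]$ and complex $\beta$ with $|\beta|\le\alpha_0/(2\lambda)$,*

$$|F(\beta_0+\beta)-F(\beta_0)-\beta F'(\beta_0)|\le4T\lambda^2|\beta|^2/\alpha_0.\tag{4}$$

**Lemma 2.** *Under either sampling scheme there is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le C/N_{\rm e}$ such that, for all bounded complex $\psi$,*

$$\mathbb E\Big[\Big|\sum_iw^{(i)}\psi(x^{(i)}_{1:T})-\pi(\psi)\Big|^2\mathbf 1_{\mathcal E}\Big]\le\frac{C\pi(|\psi|^2)}{N_{\rm e}}.$$

**Lemma 3.** *In the setting of Theorem 1, with probability at least $1-\delta$,*

$$\frac{|\hat\kappa_k-\kappa_k|}{k!}\le\frac{(C\lambda\sqrt T)^k}{\sqrt{\delta N_{\rm e}}}\qquad\text{for all }k\ge1.$$

*The same bound holds for the cumulants under $\pi_{\beta_0}$, $\beta_0\in[0,1]$, estimated from independent draws of that law.*

**Proof of Lemma 1.** For $\omega\in[0,\pi)$ put

$$\Psi_\Delta(\omega)=2\arctan\{\tanh(\Delta/4)\tan(\omega/2)\}.$$

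Let $k(x,x')$ be a positive kernel with cross ratio at most $e^\Delta$. Let $m$ be a complex function, not almost everywhere zero, with values in a closed sector of opening $\omega\in(0,\pi)$. We claim that the values $\int m(x)k(x,x')\mu(dx)$, when finite, are nonzero and lie in a sector of opening $\Psi_\Delta(\omega)$.

After a rotation, write $m=ae^{i\omega/2}+be^{-i\omega/2}$ with $a,b\ge0$. Let $A(x')$ and $B(x')$ be the integrals of $a$ and $b$ against $k$. The claim is clear if one of them vanishes identically. Otherwise both are positive, and the cross-ratio bound gives $A(x')B(z')\le e^\Delta A(z')B(x')$. Hence $u=\frac12\log(A/B)$ ranges in an interval of length at most $\Delta/2$.

The argument of the integral is $\arctan\{\tanh(u)\tan(\omega/2)\}$. This function of $u$ is odd, increasing, and concave on $[0,\infty)$. Its increment over an interval of length $\Delta/2$ is therefore largest for $[-\Delta/4,\Delta/4]$, which proves the claim.

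Now define $m_1(x)=f_{\theta_0}(x)g_{\theta_0}(y_1\mid x)e^{\beta s_1(x)}$ and

$$m_t(x')=g_{\theta_0}(y_t\mid x')\int m_{t-1}(x)f_{\theta_0}(x'\mid x)e^{\beta s_t(x,x')}\mu(dx).$$

Then $M(\beta)=\int m_T\,d\mu/p_{\theta_0}(y_{1:T})$. It suffices to show inductively that $m_t$ is nonzero wherever $g_{\theta_0}(y_t\mid\cdot)>0$, with values in a sector of fixed opening less than $\pi$.

(a) Put $\tau=\tanh(\Delta/4)$. Differentiation shows that

$$\sup_{0<\omega<\pi}\{\omega-\Psi_\Delta(\omega)\}=\pi-4\arctan\sqrt\tau=\alpha_\Delta.\tag{5}$$

For $\tau>0$ the maximum is at $\tan(\omega/2)=\tau^{-1/2}$, and the last equality uses $(1-\tau)/(1+\tau)=e^{-\Delta/2}$.

Choose $\omega<\pi$ with $\Psi_\Delta(\omega)+\lambda|\operatorname{Im}\beta|\le\omega$. The values of $m_1$ lie in a sector of opening $\omega$. At each step, integration reduces the opening to $\Psi_\Delta(\omega)$, and the factor $e^{\beta s_t(x')}$ adds at most $\lambda|\operatorname{Im}\beta|$. This closes the induction.

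(b) In the rectangle, the kernel $k=f_{\theta_0}e^{s_t\operatorname{Re}\beta}$ has cross ratio at most $e^{\Delta'}$, where $\Delta'=\Delta+2\lambda_0+2$. Suppose that $m_{t-1}$ lies in a sector of opening $\pi/2$. Then

$$\Big|\int m_{t-1}k\,d\mu\Big|\ge2^{-1/2}\int|m_{t-1}|k\,d\mu.$$

Since $|e^{is_t\operatorname{Im}\beta}-1|\le\alpha_0/2$, inserting this phase changes the integral by a relative amount at most $\alpha_0/\sqrt2$. The induction closes if

$$\Psi_{\Delta'}(\pi/2)+2\arcsin(\alpha_0/\sqrt2)\le\pi/2,$$

which holds for small $\alpha_0$. The initial step holds because $\alpha_0\le1$.

The function inside the modulus in (4) is the logarithm of $\pi_{\beta_0}(e^{\beta(S-\pi_{\beta_0}(S))})$. It is analytic for $|\beta|<\alpha_0/\lambda$, has real part at most $\alpha_0T$ there, and has no constant or linear term. Carathéodory's inequality and a geometric sum give (4). ∎

**Proof of Lemma 2.** For independent draws take $\mathcal E$ to be the whole sample space. For bootstrap particles we use the standard martingale of Del Moral (2004), together with a stopping time.

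Write $g_t=g_{\theta_0}(y_t\mid\cdot)$, $Z_t=p_{\theta_0}(y_{1:t})$ and $\widehat Z_t=\prod_{u\le t}N^{-1}\sum_ig_u(x_u^{(i)})$. Here $x_u^{(i)}$ are the particles of generation $u$, and $Z_0=\widehat Z_0=1$. With expectation under the latent chain at $\theta_0$, put

$$\psi_t(x_{1:t})=Z_T^{-1}\,\mathbb E\Big[\psi(X_{1:T})\prod_{u=t}^Tg_u(X_u)\,\Big|\,X_{1:t}=x_{1:t}\Big].$$

Set $U_0(\psi)=\pi(\psi)$ and $U_t(\psi)=\widehat Z_{t-1}N^{-1}\sum_i\psi_t(x^{(i)}_{1:t})$.

Given the past $\mathcal F_{t-1}$, the paths of generation $t$ are independent and identically distributed. Since $\psi_{t-1}=g_{t-1}\int f_{\theta_0}\psi_t\,d\mu$, the process $U_t(\psi)$ is a martingale. The particle estimate of $\pi(\psi)$ is $U_T(\psi)/U_T(1)$.

By Assumption C, the function $1_t$ obtained from $\psi=1$ varies by a bounded factor. Its mean under the predictive law is $1/Z_{t-1}$. Therefore $1_t\asymp1/Z_{t-1}$ and

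$$U_t(1)\asymp\widehat Z_{t-1}/Z_{t-1}\asymp\widehat Z_t/Z_t.$$

Cauchy–Schwarz gives $|\psi_t|^2\le1_t\cdot(|\psi|^2)_t$, and so

$$\mathbb E\big[|U_t(\psi)-U_{t-1}(\psi)|^2\mid\mathcal F_{t-1}\big]\le\frac CN\,U_{t-1}(1)\,U_{t-1}(|\psi|^2).$$

Let $\nu$ be the first $t$ with $|U_t(1)-1|>1/2$. Summing the increments up to $T\wedge\nu$ yields

$$\mathbb E|U_{T\wedge\nu}(\psi)-\pi(\psi)|^2\le CT\pi(|\psi|^2)/N.$$

The case $\psi=1$ shows that $\mathcal E=\{\nu>T\}$ has probability at least $1-CT/N$. On $\mathcal E$ we have $U_T(1)\ge1/2$. Applying the last display to $\psi-\pi(\psi)$ finishes the proof. ∎

**Proof of Lemma 3.** The errors $\hat\kappa_k-\kappa_k$ do not change when $S$ is shifted, so centre $S$ under the sampling law. Put $\rho=c/(\lambda\sqrt T)$. By (4), for small $c$ we have $|M-1|\le1/4$ on $|\beta|\le4\rho$. In particular $\pi(|e^{\beta S}|^2)\le5/4$ when $|\beta|=2\rho$.

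Let $\widehat M(\beta)=\sum_iw^{(i)}e^{\beta S^{(i)}}$. Average the bound of Lemma 2 over the circle $|\beta|=2\rho$ and apply Markov's inequality. With probability at least $1-\delta$, the mean of $|\widehat M-M|^2$ on that circle is at most $C/(\delta N_{\rm e})$. Cauchy's formula then gives

$$\sup_{|\beta|\le\rho}|\widehat M-M|\le C/\sqrt{\delta N_{\rm e}}\le1/4,$$

where the last step uses the lower bound on $N_{\rm e}$. On this disc both functions are within $1/2$ of $1$, so $|\log\widehat M-\log M|\le2|\widehat M-M|$. Cauchy's coefficient estimates give the result. The proof under $\pi_{\beta_0}$ is identical, because (4) holds at $\beta_0$. ∎

**Proof of Theorem 1.** Let $L$ be the output of Algorithm 1 with the true cumulants, and put

$$G(\zeta)=F(\varphi(\zeta))-\kappa_1\varphi(\zeta).$$

Then $F(1)=\kappa_1+G(r)$, while $L-\kappa_1$ is the degree-$K$ Taylor polynomial of $G$ evaluated at $r$.

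Suppose that $r<\rho<1$ and that $M\circ\varphi$ has no zeros in $|\zeta|<\rho$. Since $|S-\kappa_1|\le\lambda T$ and $|\varphi(\zeta)|\le\varphi(\rho)$, we have $\operatorname{Re}G\le\lambda T\varphi(\rho)$ on this disc. Carathéodory's inequality gives

$$|L-F(1)|\le\frac{2\lambda T\varphi(\rho)}{1-r/\rho}\Big(\frac r\rho\Big)^{K+1}.\tag{6}$$

For $r=\tanh(\pi\lambda/(4\alpha_0))$, take $\rho=\tanh(\pi(\lambda+1)/(4\alpha_0))$. Then $\lambda\varphi(\rho)=\lambda+1$. Also $\lambda|\operatorname{Im}\varphi|<\alpha_0$, because $|\operatorname{Im}\operatorname{artanh}\zeta|<\pi/4$ on the unit disc. So Lemma 1(b) applies.

The ratio $r/\rho$ is at most $C\lambda$. By continuity it is also at most some $q<1$ for $0\le\lambda\le\lambda_0$. Thus (6) gives the first term of (3).

Since $0<b_k\le1$, Lemma 3 gives

$$|\widehat L-L|\le\sum_{k=1}^K\frac{(C\lambda\sqrt T)^k}{\sqrt{\delta N_{\rm e}}}.\tag{7}$$

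This gives the second term of (3). Note that (7) holds for every choice of $r$. ∎

The proof also gives a uniform statement, which is used in Section C. For $\zeta\in[0,r]$, estimate $F(\varphi(\zeta))$ by $\hat\kappa_1\varphi(\zeta)$ plus the estimated Taylor polynomial of $G$ at $\zeta$. The bounds (6) and (7) hold for all these $\zeta$ on the same event. Hence (3) bounds the error of an estimate of $F$ on all of $[0,1]$.

**Proof of Corollary 1.** Assumption C implies A with $\Delta=4\log(1/\epsilon)$. The Lipschitz condition gives B with one $\lambda$ for all $\theta\in\Theta$. Apply Theorem 1 with $K=\lceil C\log T\rceil$ and with $1/\delta$ equal to $T$ times the size of the net, and take a union bound. The last assertion follows because $l$ is Lipschitz with constant $CT$. ∎

## B PROOFS OF THEOREMS 2 AND 3

Any bounded nonnegative functions can serve as $g_{\theta_0}(y_t\mid\cdot)$ and $g_\theta(y_t\mid\cdot)$, up to a common constant factor. To see this, take the $y_t$ to be distinct symbols, scale all the functions down, and assign the remaining probability to one further symbol.

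**Definition 1.** Fix $J\in[0,\Delta/4]$. Consider states $(e,\sigma)\in\{0,1\}^2$ with uniform initial law and

$$f(e',\sigma'\mid e,\sigma)\propto\exp(2Je'\mathbf 1\{\sigma=\sigma'\}).$$

For chosen $e_t\in\{0,1\}$ and $h_t\in\mathbb R$, with $e_1=0$, let

$$g_{\theta_0}(y_t\mid e,\sigma)\propto\mathbf 1\{e=e_t\}\exp(h_t\sigma),\qquad g_\theta(y_t\mid e,\sigma)=g_{\theta_0}(y_t\mid e,\sigma)\exp(\lambda\sigma).$$

A polynomial is *$J$-realisable of length $D$* if it is the probability generating function of $\sum_t\sigma_t$ under $\pi$ for such an instance with $D$ observations.

The transition density is time-homogeneous, and its normaliser does not depend on $(e,\sigma)$. Its cross ratio is at most $\exp(4J)$. These instances therefore lie in $\mathcal O_D(\Delta,\lambda)$, with $S=\lambda\sum_t\sigma_t$.

Under $\pi$ the $\sigma_t$ form an Ising chain with fields $h_t$, cut wherever $e_t=0$. Hence products of $J$-realisable polynomials are $J$-realisable, and their lengths add. Every nondegenerate Bernoulli law is realisable with length one.

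We identify a law on the nonnegative integers with its generating function. Let $H^2(P,Q)=\sum_s(\sqrt{P_s}-\sqrt{Q_s})^2$ be the squared Hellinger distance, and put $B_m(z)=\{(1+z)/2\}^m$.

**Lemma 4.** *Let $P$ and $Q$ be probability generating functions of degree at most $D$. Suppose that $(z-1)^K$ divides $P-Q$, where $1\le K\le D\le m/16$. Then, for an absolute constant $C$,*

$$H^2(B_mP,B_mQ)\le C^D(K/m)^K+4e^{-m/16}.$$

**Lemma 5.** *(a) For every $K\ge1$ there are $0$-realisable $P,Q$ of length $K$ such that $(z-1)^K$ divides $P-Q$ and, for all $\lambda>0$,*

$$|\log P(e^\lambda)-\log Q(e^\lambda)|\ge\tanh^K(\lambda/4).$$

*(b) Fix $\Delta\ge0$, $\lambda>0$ and $\gamma'>\gamma(\Delta,\lambda)$. There are $J\in[0,\Delta/4]$ and $C$ such that the following holds for every large even $K$. There are $J$-realisable $P,Q$ of a common length at most $CK$ such that $(z-1)^K$ divides $P-Q$ and*

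$$|\log P(e^\lambda)-\log Q(e^\lambda)|\ge e^{-\gamma'K}.$$

**Proof of Lemma 4.** Write $P-Q=(z-1)^KV$. On $|z|=2$ we have $|V|\le2^{D+1}$, so the coefficients of $V$ satisfy $\sum_j|V_j|\le2^{D+2}$.

Let $p_m(s)$ and $d(s)$ be the coefficients of $B_m$ and $(z-1)^KB_m$. Let $p^u$ be the binomial law with $m+K$ trials and success probability $\frac12+u$. Its generating function is $\{(1+z)/2+u(z-1)\}^{m+K}$, and

$$\sum_s\frac{p^u(s)p^v(s)}{p^0(s)}=(1+4uv)^{m+K}.$$

Comparing the coefficients of $(uv)^K$ gives

$$\sum_s\frac{d(s)^2}{p_{m+K}(s)}=4^K\binom{m+K}K^{-1}\le(4K/m)^K.$$

For $s\in[m/4,3m/4]$, the numbers $p_m(s-j)$ with $0\le j\le2D$ are within a factor $8^{2D}$ of each other. Both $(B_mQ)_s$ and $p_{m+K}(s-j)$, $0\le j\le D$, are averages of these numbers. Minkowski's inequality therefore gives

$$\sum_{m/4\le s\le3m/4}\frac{\{\sum_jV_jd(s-j)\}^2}{(B_mQ)_s}\le8^{2D}\Big(\sum_j|V_j|\Big)^2(4K/m)^K.$$

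This bounds the contribution of these $s$ to $H^2$, since $(\sqrt a-\sqrt b)^2\le(a-b)^2/b$. By Hoeffding's inequality, each law puts mass at most $2e^{-m/16}$ on the remaining $s$. ∎

**Proof of Lemma 5.** (a) Let $\mathrm{Ch}_K$ be the Chebyshev polynomial of the first kind of degree $K$. Each equation $\mathrm{Ch}_K(2p-1)=\pm\frac12$ has $K$ roots $p_j^\pm\in(0,1)$. Evaluating at $p=1/(1-z)$ gives

$$\prod_j\{1+p_j^\pm(z-1)\}=2^{1-2K}(1-z)^K\Big\{\mathrm{Ch}_K\Big(\frac{1+z}{1-z}\Big)\mp\frac12\Big\}.$$

Take these two products as $P$ and $Q$. Their difference is a constant multiple of $(z-1)^K$. At $z=e^\lambda$, the modulus of the Chebyshev term is

$$x=\mathrm{Ch}_K(\coth(\lambda/2))\in[1,\coth^K(\lambda/4)].$$

The claim follows from $\log\{(x+\frac12)/(x-\frac12)\}\ge1/x$.

(b) Since $\gamma(0,\lambda)=\log\coth(\lambda/4)$, part (a) covers $\Delta=0$. Let $\Delta>0$, and fix a small $\eta>0$ with $\alpha_\Delta+2\eta<\pi$.

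*Step 1: a zero near the edge.* For $h\in\mathbb R^L$ let

$$Z_{J,h}(z)\propto\sum_{\sigma\in\{0,1\}^L}z^{\sum_t\sigma_t}\exp\Big(2J\sum_{t<L}\mathbf 1\{\sigma_t=\sigma_{t+1}\}+\sum_th_t\sigma_t\Big),$$

normalised to have constant term one. Up to a positive factor it is $J$-realisable of length $L$. The edge of its zeros for $h=0$ goes back to Lee and Yang (1952), and we verify the part that we need.

Choose $J_0\in(0,\Delta/4)$ with $\alpha_{4J_0}<\alpha_\Delta+\eta$. Take $J=J_0$, $h=0$ and $z=e^{i\phi}$. In the chain of length $t$, the ratio of the sums over $\sigma_t=1$ and $\sigma_t=0$ is $e^{i\omega_t}$, where

$$\omega_1=\phi,\qquad\omega_{t+1}=\phi+\Psi_{4J_0}(\omega_t).$$

Here $\Psi_{4J_0}$ is extended to $\mathbb R$ as the continuous argument of $(e^{2J_0+i\omega}+1)/(e^{i\omega}+e^{2J_0})$.

For $\phi=\alpha_\Delta+\eta$, equation (5) shows that $\omega_t$ grows by a fixed positive amount at each step while it is below $\pi$. So $\omega_L\ge\pi$ for some $L$. For $\phi=0$ we have $\omega_L=0$. By continuity, $\omega_L=\pi$ for some $\phi\in(0,\alpha_\Delta+\eta]$, and then $Z_{J_0,0}(e^{i\phi})=0$. Fix this $L$.

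*Step 2: moving one pair of zeros.* Consider the map from $h$ to the $L$ nonconstant coefficients of $Z_{J,h}$. Its Jacobian determinant is real analytic in $(J,h)$. At $J=0$ we have $Z_{0,h}=\prod_t(1+e^{h_t}z)$, so the determinant is nonzero when the $h_t$ are distinct. It is therefore nonzero on a dense set.

Choose a point $(J,h)$ of this set near $(J_0,0)$. By continuity of zeros we can arrange that $0<J<\Delta/4$ and that $Z_{J,h}$ has a zero $\zeta_0$ of argument $\alpha\in(0,\alpha_\Delta+2\eta)$. Put

$$\chi_\zeta(z)=(1-z/\zeta)(1-z/\bar\zeta),$$

and factor $Z_{J,h}=\chi_{\zeta_0}E$. By the inverse function theorem, for all $\zeta$ in an open neighbourhood $U$ of $\zeta_0$ we have $\chi_\zeta E=Z_{J,h(\zeta)}$ for some real $h(\zeta)$.

Adding a constant to all fields rescales $z$. So for every $u>0$ and $\zeta\in uU$, the polynomial $\chi_\zeta(z)E(z/u)$ is realisable up to a positive factor. If $\zeta$ and $\zeta'$ lie in the same set $uU$, the factor $E(z/u)$ cancels in the ratio. Thus $\chi_{\zeta'}/\chi_\zeta$ is a constant times a ratio of two realisable polynomials of length $L$.

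For $A\ge2$ let $V_A=\{\zeta:1/(2A)\le|\zeta|\le2A,\ |\arg\zeta-\alpha|\le\eta'\}$. Take $\eta'>0$ so small that $V_A$ lies in the open upper half-plane and is covered by the sets $uU$. By compactness and connectedness, any two points of $V_A$ are joined by boundedly many steps, each within one set $uU$. Multiplying the ratios along these steps proves the following.

> (★) For $\zeta,\zeta'\in V_A$, the function $\chi_{\zeta'}/\chi_\zeta$ is a constant times a ratio of two $J$-realisable polynomials of a common length at most $C_A$.

*Step 3: a rational function that is flat at $1$.* Let $\Sigma_A=\{ue^{\pm i\alpha}:1/A\le u\le A\}$. Let $G_A$ be the Green function, with pole at $1$, of the complement of $\Sigma_A$ in the Riemann sphere. The map $v=1/(z-1)$ sends $\Sigma_A$ to a pair of conjugate arcs $\Sigma'$ and sends the pole to infinity.

We use the following classical fact (Ransford, 1995, Theorems 5.5.2 and 5.5.7). The Fekete polynomials $\Phi_m$ of a nonpolar compact set have degree $m$ and all their zeros in the set. If they are scaled to have maximum modulus one on the set, then $m^{-1}\log|\Phi_m|$ converges to the Green function with pole at infinity, locally uniformly on the unbounded complementary component.

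Apply this to $\Sigma'$, and put $\Pi_m(v)=\Phi_m(v)\overline{\Phi_m(\bar v)}$. This is a real polynomial of degree $K=2m$. It is positive on the real line and has $m$ zeros on each arc. By symmetry, $K^{-1}\log|\Pi_m(1/(z-1))|\to G_A(z)$, locally uniformly off $\Sigma_A\cup\{1\}$.

The function $G_A$ is positive on the boundaries of $V_A$ and of its conjugate. So $|\Pi_m|>1$ on their images for large $m$. By Rouché's theorem, $\Pi_m+1$ also has $m$ zeros in the image of each region. Consequently

$$W_m(z):=1+\frac1{\Pi_m(1/(z-1))}=\text{const}\cdot\prod_{j=1}^m\frac{\chi_{\zeta_j'}(z)}{\chi_{\zeta_j}(z)}\qquad\text{with }\zeta_j,\zeta_j'\in V_A.$$

The function $W_m-1$ has a zero of order $K$ at $z=1$. By (★) and $W_m(1)=1$, we have $W_m=P/Q$ for $J$-realisable $P,Q$ of a common length at most $C_Am$. Thus $(z-1)^K$ divides $P-Q$, and

$$\log P(e^\lambda)-\log Q(e^\lambda)=\exp\{-K(G_A(e^\lambda)+o(1))\}.\tag{8}$$

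*Step 4: the exponent.* The sector $|\arg z|<\alpha$ has Green function

$$G_\infty(z)=-\log\big|\tanh\{\pi\log z/(4\alpha)\}\big|$$

with pole at $1$. The difference $G_A-G_\infty$ is bounded and harmonic in the sector, and its boundary values vanish on $\Sigma_A$. On the rest of the two rays they are bounded uniformly in $A$, because $G_A\le G_2$. The harmonic measure of that rest, seen from $e^\lambda$, tends to zero as $A\to\infty$. Hence

$$\limsup_{A\to\infty}G_A(e^\lambda)\le\log\coth\frac{\pi\lambda}{4\alpha}\le\log\coth\frac{\pi\lambda}{4(\alpha_\Delta+2\eta)}.$$

Choose $\eta$ small and then $A$ large, so that $G_A(e^\lambda)<\gamma'$. Now (8) proves (b). ∎

Both lower bounds use the same two-point argument. Let $P,Q$ be a pair from Lemma 5 with common length $D$. Since $P\ne Q$, we have $K\le D$. Suppose that $n$ satisfies

$$n|\log P(e^\lambda)-\log Q(e^\lambda)|\ge3,\qquad nD\le T/32.$$

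With $m=T-nD$, the polynomials $B_mP^n$ and $B_mQ^n$ come from two instances in $\mathcal O_T(\Delta,\lambda)$. Their values of $F(1)$ differ by at least $3$.

Replace the factors $P$ by $Q$ one at a time. Convolution does not increase $H$, so the triangle inequality and Lemma 4 give

$$H^2(B_mP^n,B_mQ^n)\le n^2\{C^D(K/T)^K+4e^{-T/32}\}.$$

An estimator that succeeds on both instances forces the two laws of the sample to be at total variation distance at least $1/2$. That distance is at most $\sqrt N\,H$. Therefore

$$N^\star(\mathcal O_T(\Delta,\lambda))\ge\big[4n^2\{C^D(K/T)^K+4e^{-T/32}\}\big]^{-1}.\tag{9}$$

**Proof of Theorem 2.** Write $\gamma=\gamma(\Delta,\lambda)$ and fix $\eta\in(0,1)$.

For the upper bound take $r=e^{-\gamma}$. Then $\varphi$ maps the unit disc onto the strip of Lemma 1(a), so (6) holds for every $\rho\in(r,1)$. With $K=\lceil(1+\eta)\log T/\log(\rho/r)\rceil$, the bias tends to zero. By (7), $N=\lceil(CT)^K\rceil$ draws make the sampling error at most $1/2$ with probability at least $3/4$. Letting $\rho\uparrow1$ and $\eta\downarrow0$ gives $\limsup\log N^\star/\log^2T\le1/\gamma$.

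For the lower bound fix $\gamma'>\gamma$. Let $K$ be the largest even integer not exceeding $(1-\eta)\log T/\gamma'$. Use Lemma 5(b) with $n=\lceil3e^{\gamma'K}\rceil$. Then $D\le CK$ and $nD=o(T)$, so (9) gives

$$\log N^\star\ge K\log T-O(K\log K+\log T)=\Big(\frac{1-\eta}{\gamma'}-o(1)\Big)\log^2T.$$

Let $\eta\downarrow0$ and $\gamma'\downarrow\gamma$. The assertion for $\mathcal G_T$ follows from $\mathcal O_T\subset\mathcal G_T$ and Theorem 1. ∎

**Proof of Theorem 3.** The hypotheses imply $\lambda\to0$ and $T\lambda^2\to\infty$. Take $K=k$ and $\delta=1/4$ in (3). The first term tends to zero, and the second is at most $1/2$ when $N\ge C(T\lambda^2)^k$.

For the lower bound use Lemma 5(a) with $K=D=k$ and $n=\lceil3\coth^k(\lambda/4)\rceil$. Then $n\asymp\lambda^{-k}=o(T)$, and (9) gives $N^\star\ge c\lambda^{2k}T^k$. ∎

## C PROOF OF THEOREM 4

### C.1 The Upper Bound

If $R$ is below a fixed constant $R_0$, use one run at $\beta=0$ and the uniform version of Theorem 1 given in Section A. Otherwise discard runs so that $R_0\le R\le\lceil\log T\rceil$. The condition $R\log N\ge C\log^2T$ is preserved, because $N\ge T^C$.

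Put $k=\lceil C_1\log T/R\rceil$, so that $Rk\le(C_1+2)\log T$. Let $\Omega(\beta)=\mathrm{Ch}_R(2\beta-1)^k$, and simulate at its $R$ distinct zeros $\beta_i$. Let $\mathcal H$ be the polynomial of degree less than $Rk$ that shares $k$ Taylor coefficients with $F'$ at each $\beta_i$. Hermite's formula states that

$$\mathcal H(x)=\frac1{2\pi i}\oint F'(u)\,\frac{\Omega(u)-\Omega(x)}{\Omega(u)(u-x)}\,du,\tag{10}$$

where the contour surrounds the nodes.

By (4) and $|S|\le\lambda T/2$, the function $F'$ is analytic and bounded by $CT$ on a fixed neighbourhood of $[0,1]$. Take the contour to be an ellipse with foci $0$ and $1$ inside that neighbourhood. On it,

$$|\mathrm{Ch}_R(2u-1)|\ge(\varrho^R-\varrho^{-R})/2\ge\varrho^{R/2}$$

for a fixed $\varrho>1$, provided $R_0$ is large. Since $|\Omega|\le1$ on $[0,1]$, subtracting (10) from Cauchy's formula gives

$$\sup_{[0,1]}|F'-\mathcal H|\le CT\varrho^{-Rk/2}\le1/2$$

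for a suitable $C_1$.

To control the sampling error, shrink the contour to circles around the nodes. Let their radius be half the smallest gap between nodes, which is at least $c/R^2$. On the circle around $\beta_i$, the function $F'$ may be replaced by its Taylor polynomial of degree $k-1$.

On that circle $|u-\beta_j|\ge|\beta_i-\beta_j|/2$ for $j\ne i$. Since $|\mathrm{Ch}_R'|\ge R$ at the zeros of $\mathrm{Ch}_R$, it follows that $|\Omega(u)|\ge C^{-Rk}$. The divided difference of $\Omega$ in (10) is at most $C^{Rk}$. Errors in the Taylor coefficients are therefore amplified by a factor at most $C^{Rk}$, which is a fixed power of $T$.

These coefficients are $F^{(j+1)}(\beta_i)/j!$ for $j<k$, and $F^{(j+1)}(\beta_i)$ is a cumulant of $S$ under $\pi_{\beta_i}$. Estimate them by sample cumulants, and apply Lemma 3 with $\delta=1/(4R)$. With probability at least $3/4$, the resulting polynomial differs from $\mathcal H$ on $[0,1]$ by at most $T^{C_2+k}/\sqrt N$.

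Now $k\log T\le(C_1+2)\log^2T/R$. So this error is at most $1/2$ when the constant in the theorem is large enough. Integrating the estimated polynomial from $0$, where $F(0)=0$, proves (a). ∎

### C.2 The Lower Bound

We build a family of instances indexed by a random polynomial, and show that a run reveals essentially only $k$ of its Taylor coefficients. Adaptivity is handled by a Gaussian prior, as in information-based complexity (Traub et al., 1988).

*The family.* Put

$$k=\lceil20\log N/\log T\rceil,\qquad D=Rk+1,\qquad n=\lceil T^{0.8}\rceil,\qquad L=\lfloor T^{0.1}\rfloor.$$

The hypotheses give $D\le21c\log T+1$, where $c$ is the constant of the theorem.

Let $p(v)=\sum_{j=0}^D\xi_jv^j$, where the $\xi_j$ are independent centred Gaussian variables of variance $T$. Call $p$ *admissible* if $\|\xi\|_2\le T^{0.6}$. This has probability tending to one. For small $c$, admissibility implies $|p(v)|\le T^{0.7}$ on $|v|\le2$.

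Write $v=1/(1+z)$ and $\exp_L(x)=\sum_{j\le L}x^j/j!$. For admissible $p$ consider

$$A_p(z)=(1+z)^{DL}\exp_L(p(v)/n).$$

On $|v|\le2$ we have $|p/n|\le T^{-0.1}$, so the last factor is close to one there. Hence $A_p$ is a real polynomial of degree $DL$ with positive leading coefficient, and all its zeros satisfy $|z+1|<1/2$. It is therefore a product of linear and quadratic factors with positive coefficients.

For large $T$ we have $nDL\le T/2$. The polynomial

$$\Gamma_p(z)=(1+z)^{T-nDL}A_p(z)^n=(1+z)^T\exp_L(p(v)/n)^n$$

is then, after normalisation, the generating function of a sum of at most $T$ independent variables with values in $\{0,1,2\}$. Pad with variables equal to zero, and let $S$ be $\lambda/2$ times the sum. As in Section B, this is an instance in $\mathcal O_T(0,\lambda)$. It satisfies

$$F(\beta)=\log\Gamma_p(e^{\lambda\beta/2})-\log\Gamma_p(1).$$

Bounding the tail of the exponential series gives, for $|v|\le2$,

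$$\Gamma_p(z)=(1+z)^T\exp\{p(v)+O(e^{-T^{0.1}})\}.\tag{11}$$

As $\beta$ runs through $[0,1]$, the point $v=1/(1+e^{\lambda\beta/2})$ runs through a fixed interval $I\subset(0,\frac12]$. The value $\beta=0$ corresponds to $v=\frac12$.

*What one run reveals.* Let $z_i$ and $v_i$ correspond to $\beta_i$. Suppose that admissible $p$ and $\tilde p$ share their first $k$ Taylor coefficients at $v_i$. Under $\pi_{\beta_i}$ the sum has characteristic function $\Gamma_p(z_ie^{i\phi})/\Gamma_p(z_i)$, and likewise for $\tilde p$.

For $T^{-1/4}\le|\phi|\le\pi$, the factor $(1+z)^{T-nDL}$ makes both characteristic functions at most $e^{-c'\sqrt T}$ in modulus, for some $c'>0$.

For $|\phi|\le T^{-1/4}$ we have $|v-v_i|\le CT^{-1/4}$. The Schwarz lemma on the unit disc around $v_i$ gives

$$|p(v)-\tilde p(v)|\le2T^{0.7}(CT^{-1/4})^k.$$

Now use (11) and the inequality $|e^a-e^b|\le|a-b|$, valid when $\operatorname{Re}a,\operatorname{Re}b\le0$. Both laws live on $\{0,\dots,T\}$, so Fourier inversion bounds their total variation distance by

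$$\varepsilon_T=T^2(CT^{-1/4})^k+CTe^{-T^{0.1}}.$$

For large $T$ we have $(CT^{-1/4})^k\le T^{-k/5}\le N^{-4}$. Also $T\le N\le\exp(c\log^2T)$ and $R\le c\log T$. Hence $RN\varepsilon_T\to0$.

*An ideal experiment.* Reveal $p(\frac12)$ at the start. At each run, reveal the first $k$ Taylor coefficients of $p$ at $v_i$. These revealed values determine $F(\beta_i)$.

Generate the $N$ draws of that run from the polynomial $\tilde p$ of degree at most $D$ that has these $k$ coefficients and the smallest coefficient norm. If $p$ is admissible, so is $\tilde p$. Wherever an output is undefined, use a fixed default value. For admissible $p$, the procedure's transcripts in the real and ideal experiments differ by at most $RN\varepsilon_T$ in total variation.

In the ideal experiment, the transcript depends on $\xi$ only through successively chosen linear functionals. By induction over the runs, the conditional law of $\xi$ given everything revealed is Gaussian. Its covariance is $T$ times the orthogonal projection onto the common kernel of those functionals.

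This kernel contains the monic polynomial

$$p_*(v)=(v-\tfrac12)\prod_{i=1}^R(v-v_i)^k,$$

which has degree $D$ and coefficient norm at most $2^D$. By Chebyshev's bound for monic polynomials, there is $v_*\in I$, determined by the $v_i$, with $|p_*(v_*)|\ge(|I|/4)^D$. The conditional standard deviation of $p(v_*)$ is therefore at least

$$\sqrt T\,(|I|/8)^D\ge T^{1/4},$$

provided $c$ is small.

For admissible $p$, equation (11) shows that an output with $\sup|\widehat F-F|\le1$, together with $p(\frac12)$, determines $p(v_*)$ to within $2$. In the ideal experiment this has probability $O(T^{-1/4})$. The probability of such an output in the real experiment, averaged over admissible $p$, therefore tends to zero. For large $T$ it is below $3/4$ on some instance, which proves (b). ∎
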